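# A short proof of the noncentral limit theorem for weighted empirical processes of long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the noncentral limit theorem of Beutner, Wu and Zähle for the empirical process of a linear long-memory sequence in the sup-norm with weight $(1+|x|)^\lambda$. The assumptions are theirs: regularly varying coefficients, and i.i.d. innovations with $2+2\lambda$ moments whose density and its derivative lie in a weighted $L^2$-space. We correct a misprint in the limiting constant. The proof cuts the moving average at lag $n^{3/4}$, and treats the recent past by a martingale inequality and the remote past by a Taylor expansion. It also gives a polynomial bound for the remainder, and shows that a moment of any order $q\ge2$ with $q>2\lambda$ suffices.

*Keywords:* Noncentral limit theorem; Linear long-memory sequence; Weighted empirical process; Reduction principle; Martingale inequality

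## 1. Introduction

Long memory is a familiar feature of economic and geophysical time series; cf. [1]. In standard models for such data, the fluctuation of the empirical distribution function (DF) $\hat F_n$ around the marginal DF $F$ is to first order a random shift by the sample mean. This *reduction principle* goes back to [8] for functions of Gaussian sequences and to [10] for linear sequences; see also [9,18]. Tail-dependent L-statistics and V-statistics with unbounded kernels require it in a weighted sup-norm; cf. [3,4]. For linear sequences, the resulting noncentral limit theorem (NCLT) was obtained by Beutner, Wu and Zähle [2, Theorem 2.1], and it is the basis of their results on statistical functionals. In this article we give a simpler proof of that theorem (Theorem 2.1), by way of a finite-sample inequality (Theorem 2.3).

We first recall the existing method. Following Ho and Hsing [10], one expands each indicator $\mathbb 1_{\{X_i\le x\}}$ into martingale differences, one for every lag, and shows that the difference at lag $s$ is close to a multiple of the innovation at that lag. Uniformity in $x$ needs a further argument. In [2] this program takes five lemmas, a second-order analysis of each difference and of its derivative, and three lemmas imported from [18], among them a maximal inequality for the term of lag zero. The weighted result for Gaussian subordination in [5] uses chaining. The recent reduction principles in [16,17] again linearize at every lag, with chaining for the uniform version.

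The proof below stops the expansion at a lag $m$ that grows with $n$. With $\mathcal F_t$ the $\sigma$-algebra of the innovations up to time $t$, put

$$F_{n,m}(x):=\frac1n\sum_{i=1}^n\mathbb P[X_i\le x\mid\mathcal F_{i-m}].$$

The difference $\hat F_n-F_{n,m}$ is a sum of $m$ martingales. These need not be linearized, because for $m=n^{3/4}$ a Lipschitz bound already makes their sum negligible. We apply that bound in a weighted space $L^p(dx)$ with $p$ large, and monotonicity of $\hat F_n$ converts it into a sup-norm bound at the cost of a factor $n^{1/p}$. The function $F_{n,m}$, in turn, is an average of small random shifts of one smooth DF. Here no cancellation between the summands is needed, because each Taylor remainder is negligible by itself. Thus the proof involves no second-order analysis of martingale differences, no chaining and no maximal inequality.

The tools are known. The martingale differences are those of [10], and the case $m=1$ of the splitting is used in [2,18,19]. Truncation at a finite lag is standard in central limit theorems for functionals of moving averages [11]. The martingale inequality in $L^p$ is due to Pinelis [14] and has been applied to empirical DFs in [6,7]; Appendix B contains its short proof. Comparing sup-norms with $L^p$-norms through monotonicity is classical; cf. [13]. Our contribution is the cut at a growing lag, which makes these crude estimates sufficient. We have not found this argument in the literature.

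## 2. The NCLT for weighted empirical processes

Consider the linear sequence

$$X_t:=\sum_{s=0}^\infty a_s\,\varepsilon_{t-s},\qquad t\in\mathbb N, \tag{1}$$

where $a_0=1$, $\sum_s a_s^2<\infty$, and $(\varepsilon_i)_{i\in\mathbb Z}$ are i.i.d. with mean zero, finite variance $\sigma^2$ and DF $G$. Let $F$ be the DF of $X_1$, and set $\hat F_n:=\frac1n\sum_{i=1}^n\mathbb 1_{[X_i,\infty)}$ and $\bar X_n:=\frac1n\sum_{i=1}^nX_i$.

For $\lambda\ge0$ let $\phi_\lambda(x):=(1+|x|)^\lambda$ and $\|u\|_\lambda:=\sup_x\phi_\lambda(x)|u(x)|$. As in [2], $\mathbb D_\lambda$ consists of the càdlàg functions on $\overline{\mathbb R}$ for which this norm is finite, and $\mathcal D_\lambda$ is the $\sigma$-algebra generated by the coordinate projections. Convergence in distribution is tested against bounded, $\|\cdot\|_\lambda$-continuous, $\mathcal D_\lambda$-measurable functions.

**Theorem 2.1.** *Let $\lambda\ge0$, and suppose that*

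(a) *$a_s=s^{-\beta}\ell(s)$ for $s\in\mathbb N$, with $\beta\in(\frac12,1)$ and $\ell$ slowly varying at infinity,*

(b) *$\mathbb E[|\varepsilon_0|^{2+2\lambda}]<\infty$,*

(c) *$G$ is twice differentiable and $\int\big(G'(x)^2+G''(x)^2\big)\phi_{2\lambda}(x)\,dx<\infty$.*

*Then $F$ has a continuous density $f\in\mathbb D_\lambda$, and*

$$r_n\big(\hat F_n-F\big)\xrightarrow{\ \mathrm d\ }c_\beta\,f\,Z\qquad(\text{in }(\mathbb D_\lambda,\mathcal D_\lambda,\|\cdot\|_\lambda)), \tag{2}$$

*where $r_n:=n^{\beta-1/2}\ell(n)^{-1}$, $Z$ is standard normal, and*

$$c_\beta^2:=\sigma^2\,\frac{\int_0^\infty(x+x^2)^{-\beta}\,dx}{(1-\beta)(3-2\beta)}. \tag{3}$$

The proof is given in Appendix A. Theorems 2.3 and 2.4 of [2], on statistical functionals, are deduced there directly from (2), so the new proof serves for them as well.

**Remark 2.2.** In the constant $c_{1,\beta}$ printed in [2], the fraction in (3) is inverted. This is a misprint: the constant has to be the limiting standard deviation of $r_n\bar X_n$, which is computed in (14) below; compare [16, Theorem 3.1] with $d=1-\beta$. Apart from this correction, Theorem 2.1 is the statement of [2]. □

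We derive Theorem 2.1 from the following inequality, which does not require (a). Set

$$A_m:=\sum_{s<m}|a_s|,\qquad \rho_m:=\Big(\sum_{s\ge m}a_s^2\Big)^{1/2}.$$

**Theorem 2.3.** *Let $\lambda\ge0$ and $2\le p<\infty$, and suppose that the sequence (1) satisfies* (b) *and* (c)*. Then $F$ has a continuous density $f\in\mathbb D_\lambda$, and there is a constant $C$ such that for all $m,n\in\mathbb N$*

$$\mathbb E\big\|\hat F_n-F+f\bar X_n\big\|_\lambda\le C\big(n^{1/p-1/2}A_m+\rho_m^{3/2}\big). \tag{4}$$

**Remark 2.4.** The assumptions of both theorems can be weakened in two ways, separately or together. The details are at the end of Appendix A.

(i) It is enough that (c) holds for the DF of $\sum_{s<k}a_s\varepsilon_{-s}$ for some $k\in\mathbb N$, in which case (4) holds for $m\ge k$. This recovers [2, Remark 2.2].

(ii) In place of (b) it is enough that $\mathbb E[|\varepsilon_0|^q]<\infty$ for some $q\ge2$ with $q>2\lambda$. In particular, finite variance suffices when $\lambda<1$. □

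## 3. Examples

We illustrate the results with two statistics considered in [2].

### 3.1. L-functionals

Let $K$ be a Lipschitz DF on $[0,1]$ with $K(0)=0$, and let $\mathcal L(H):=\int x\,dK(H(x))$ for DFs $H$ with a finite mean. The Average Value at Risk is of this form. Assume (a), (c) for some $\lambda>1$, and $\mathbb E[|\varepsilon_0|^q]<\infty$ for some $q>2$. Decreasing $\lambda$, we may suppose that $1<\lambda<q/2$, so that Remark 2.4(ii) applies.

We have $|\mathcal L(H_1)-\mathcal L(H_2)|\le C\int|H_1-H_2|\,dx\le C'\|H_1-H_2\|_\lambda$ and $\mathcal L(F(\cdot-v))=\mathcal L(F)+v$. By (9), (13) and (14) below, $r_n\|\hat F_n-F(\cdot-\bar X_n)\|_\lambda\to0$ in probability. Hence

$$r_n\big(\mathcal L(\hat F_n)-\mathcal L(F)\big)=r_n\bar X_n+o_{\mathbb P}(1)\xrightarrow{\ \mathrm d\ }c_\beta Z .$$

For comparison, (b) with $\lambda>1$ asks for more than four moments.

### 3.2. Degenerate V-functionals

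Assume (a)–(c), and let $w$ be measurable with $0\le w\le\phi_{2\lambda}$. The map $u\mapsto\int wu^2\,dF$ is continuous on $\mathbb D_\lambda$. For the weighted Cramér–von Mises statistic, (2) therefore gives

$$r_n^2\int w\,(\hat F_n-F)^2\,dF\xrightarrow{\ \mathrm d\ }c_\beta^2\,Z^2\int wf^2\,dF .$$

## Appendix A. Proofs of Theorems 2.1 and 2.3

Fix $p\in[2,\infty)$ and assume (b) and (c). We write $\phi:=\phi_\lambda$, $\|u\|_{\lambda,p}:=\|\phi u\|_{L^p(dx)}$ and $\tau_vu:=u(\cdot-v)$. Constants $C$ may depend on $\lambda$, $p$, $G$ and the sequence $(a_s)$, but on nothing else. Since $\phi(x+v)\le\phi(x)\phi(v)$,

$$\|\tau_vu\|_{\lambda,p}\le\phi(v)\|u\|_{\lambda,p},\qquad\|\tau_vu\|_\lambda\le\phi(v)\|u\|_\lambda. \tag{5}$$

For $J\subset\mathbb N_0$ and $W=\sum_{j\in J}a_j\varepsilon_{i-j}$, Lemma B.1(ii) with exponent $2+2\lambda$ and the inequalities of Fatou and Jensen give

$$\mathbb E[|W|^\kappa]\le C\Big(\sum_{j\in J}a_j^2\Big)^{\kappa/2}\quad(0<\kappa\le2+2\lambda),\qquad\text{and so}\qquad\mathbb E[\phi(W)^2]\le C. \tag{6}$$

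Let $G_s$ be the DF of $\sum_{j<s}a_j\varepsilon_{-j}$. Thus $G_0=\mathbb 1_{[0,\infty)}$ and $G_1=G$.

**Lemma A.1.** *Every $H\in\{G_1,G_2,\dots\}\cup\{F\}$ has a uniformly continuous derivative. With $Q_H(v):=\tau_vH-H+vH'$ we have, for all $v\in\mathbb R$,*

$$\|H'\|_\lambda\le C, \tag{7}$$

$$\|\tau_vH-H\|_{\lambda,p}\le C|v|\,\phi(v), \tag{8}$$

$$\|Q_H(v)\|_\lambda\le C|v|^{3/2}\phi(v). \tag{9}$$

**Proof.** The function $g:=G'$ is everywhere differentiable with locally integrable derivative, and hence is an indefinite integral of $g'$. For $y$ between $x-v$ and $x$ we have $\phi(x)\le\phi(v)\phi(y)$. So the Cauchy–Schwarz inequality gives

$$\|\tau_vg-g\|_\lambda\le|v|^{1/2}\phi(v)\,\|g'\|_{\lambda,2}.$$

Averaging $g\le\tau_vg+|\tau_vg-g|$ over $v\in[0,1]$ yields $\|g\|_\lambda\le2^\lambda(\|g\|_{\lambda,2}+\|g'\|_{\lambda,2})$. Thus $\phi g\in L^2\cap L^\infty\subset L^p$.

Each $H$ has the form $\mathbb E[\tau_WG]$ with $W$ as in (6), and then $H'=\mathbb E[\tau_Wg]$. By (5), (6) and Minkowski's inequality,

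$$\|H'\|_\lambda+\|H'\|_{\lambda,p}\le C,\qquad\|\tau_vH'-H'\|_\lambda\le C|v|^{1/2}\phi(v).$$

It remains to integrate, using $\tau_vH-H=-\int_0^v\tau_tH'\,dt$ and $Q_H(v)=\int_0^v(H'-\tau_tH')\,dt$. □

In particular, the density $f:=F'$ is uniformly continuous, so it vanishes at $\pm\infty$, and $f\in\mathbb D_\lambda$ by (7).

**Proof of Theorem 2.3.** Let $\mathcal F_t:=\sigma(\varepsilon_j:j\le t)$, and define

$$V_{i,s}:=\sum_{j\ge s}a_j\varepsilon_{i-j},\qquad F_{n,s}:=\frac1n\sum_{i=1}^n\tau_{V_{i,s}}G_s .$$

Then $F_{n,0}=\hat F_n$. We estimate $M:=\hat F_n-F_{n,m}$ in Steps I and II, and linearize $F_{n,m}$ in Step III.

*Step I (the recent past in $L^p$).* Put $\Delta_s(e):=\tau_{a_se}G_s-G_s$, so that $\mathbb E[\Delta_s(\varepsilon_0)]=G_{s+1}-G_s$. Telescoping gives

$$M=\sum_{s<m}\frac1n\sum_{i=1}^nD_{i,s},$$

where

$$D_{i,s}:=\tau_{V_{i,s}}G_s-\tau_{V_{i,s+1}}G_{s+1}=\tau_{V_{i,s+1}}\big(\Delta_s(\varepsilon_{i-s})-\mathbb E[\Delta_s(\varepsilon_0)]\big).$$

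The variable $V_{i,s+1}$ is $\mathcal F_{i-s-1}$-measurable, and $\varepsilon_{i-s}$ is independent of $\mathcal F_{i-s-1}$. Hence, for fixed $s$ and $x$, the $D_{i,s}(x)$ are martingale differences with respect to $(\mathcal F_{i-s})_i$. By the same independence, (5) and (6),

$$\mathbb E\|D_{i,s}\|_{\lambda,p}^2\le C\,\mathbb E\|\Delta_s(\varepsilon_0)\|_{\lambda,p}^2\le Ca_s^2 .$$

For $s\ge1$ the last inequality follows from (8) and (b). For $s=0$ it follows from (b) and

$$\|\tau_vG_0-G_0\|_{\lambda,p}\le|v|^{1/p}\phi(v), \tag{10}$$

which holds because $|\tau_vG_0-G_0|$ is the indicator of an interval with endpoints $0$ and $v$. Applying Lemma B.1(i) to $(\phi D_{i,s})_i$ for each $s<m$ and summing over $s$, we obtain

$$\mathbb E\|M\|_{\lambda,p}\le Cn^{-1/2}A_m .$$

*Step II (from $L^p$ to the supremum).* Let $L:=\|F_{n,m}'\|_\lambda$. By (5)–(7), $\mathbb E[L]\le C$. Since $\hat F_n$ is nondecreasing, for $0\le t\le1/n$ and every $x$,

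$$M(x-t)-\frac{2^\lambda L}{n\phi(x)}\le M(x)\le M(x+t)+\frac{2^\lambda L}{n\phi(x)} .$$

Consequently

$$|\phi M|(x)\le2^\lambda\big(|\phi M|(x-t)+|\phi M|(x+t)+L/n\big).$$

Average over $t\in[0,1/n]$ and use Hölder's inequality to get $\|M\|_\lambda\le2^\lambda(2n^{1/p}\|M\|_{\lambda,p}+L/n)$. As $A_m\ge1$, Step I now gives

$$\mathbb E\|\hat F_n-F_{n,m}\|_\lambda\le Cn^{1/p-1/2}A_m . \tag{11}$$

*Step III (the remote past).* Write $V:=V_{i,m}$. By (9) and (6), for $H=G_m$ and for $H=F$,

$$\mathbb E\|Q_H(V)\|_\lambda\le C\big(\rho_m^{3/2}+\rho_m^{3/2+\lambda}\big)\le C\rho_m^{3/2}.$$

Since $F=\mathbb E[\tau_VG_m]$ and $\mathbb E[V]=0$, we have $F-G_m=\mathbb E[Q_{G_m}(V)]$, and hence $\|G_m-F\|_\lambda\le C\rho_m^{3/2}$. Now use the identity

$$\tau_VG_m-F+fV=\tau_V(G_m-F)+Q_F(V).$$

By (5) and (6), the right-hand side has expected norm at most $C\rho_m^{3/2}$. Averaging over $i$, with $\bar V:=\frac1n\sum_{i=1}^nV_{i,m}$, we find

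$$\mathbb E\|F_{n,m}-F+f\bar V\|_\lambda\le C\rho_m^{3/2}. \tag{12}$$

Finally, $\bar X_n-\bar V=\sum_{s<m}a_s\frac1n\sum_{i=1}^n\varepsilon_{i-s}$, so that $\mathbb E|\bar X_n-\bar V|\le\sigma n^{-1/2}A_m$. Together with (7), (11) and (12), this proves (4). □

**Proof of Theorem 2.1.** Because $\ell(s)=s^{o(1)}$, we have $A_m=m^{1-\beta+o(1)}$, $\rho_m=m^{1/2-\beta+o(1)}$ and $r_n=n^{\beta-1/2+o(1)}$. Take $m=\lceil n^{3/4}\rceil$ and $p>4/(1-\beta)$ in (4). Then

$$r_n\,\mathbb E\|\hat F_n-F+f\bar X_n\|_\lambda\le n^{\frac1p-\frac{1-\beta}4+o(1)}+n^{-\frac{2\beta-1}{16}+o(1)}\longrightarrow0 . \tag{13}$$

What remains is the classical central limit theorem for $\bar X_n$ (cf. [12, Theorem 18.6.5]), whose proof we recall. By regular variation,

$$\gamma(k):=\mathbb E[X_1X_{1+k}]=\sigma^2\sum_{s\ge0}a_sa_{s+k}\sim\sigma^2k^{1-2\beta}\ell(k)^2\int_0^\infty(x+x^2)^{-\beta}\,dx .$$

Karamata's theorem then gives

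$$\mathbb V\mathrm{ar}[\bar X_n]=\frac1{n^2}\sum_{|k|<n}(n-|k|)\gamma(|k|)\sim\frac{\gamma(n)}{(1-\beta)(3-2\beta)}.$$

Moreover $r_n\bar X_n=\sum_kb_{n,k}\varepsilon_k$, where $\sup_k|b_{n,k}|\le\rho_0r_nn^{-1/2}\to0$ by the Cauchy–Schwarz inequality. The $\varepsilon_k$ being i.i.d., Lindeberg's condition holds. Thus

$$\mathbb V\mathrm{ar}[r_n\bar X_n]\to c_\beta^2,\qquad r_n\bar X_n\xrightarrow{\ \mathrm d\ }c_\beta Z . \tag{14}$$

Set $Z_n:=-r_n\bar X_n$, and let $h$ be a bounded, continuous, measurable function on $\mathbb D_\lambda$. By (14) and the symmetry of $Z$, $\mathbb E[h(fZ_n)]\to\mathbb E[h(c_\beta fZ)]$. By compactness, $h(zf+u)-h(zf)\to0$ as $\|u\|_\lambda\to0$, uniformly for $z$ in bounded sets. Since $(Z_n)$ is tight, (13) implies that $h(r_n(\hat F_n-F))-h(fZ_n)\to0$ in probability. This proves (2). □

**Proof of Remark 2.4.** Let $H$ be $F$ or any $G_s$, $s\ge0$. Then $H=\mathbb E[\tau_WG_0]$ with $W$ as in (6). So (5), (6), (10) and the bound $\|\tau_vG_0-G_0\|_\lambda\le\phi(v)$ give, without any smoothness,

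$$\|\tau_vH-H\|_{\lambda,p}\le C|v|^{1/p}\phi(v),\qquad\|\tau_vH-H\|_\lambda\le C\phi(v). \tag{15}$$

(i) The proof of Lemma A.1, started from $G_k$, covers $F$ and all $G_s$ with $s\ge k$. For each of the $k$ remaining lags, (15) gives $\mathbb E\|D_{i,s}\|_{\lambda,p}^2\le C$. These lags contribute at most $Cn^{-1/2}\le Cn^{-1/2}A_m$ in Step I. Steps II and III are unchanged for $m\ge k$.

(ii) Now (6) holds for $\kappa\le q$, which still gives $\mathbb E[\phi(W)^2]\le C$. So Lemma A.1 and (15) remain valid. Since (4) becomes stronger as $p$ increases, we may assume that $\lambda+1/p\le q/2$. Using (8) and (9) for $|v|\le1$, and (15) and (7) for $|v|>1$, we get

$$\|\tau_vH-H\|_{\lambda,p}\le C\big(|v|+|v|^{q/2}\big),\qquad\|Q_H(v)\|_\lambda\le C\big(|v|^{3/2}+|v|^q\big)$$

for every $H$ covered by Lemma A.1. Hence again $\mathbb E\|\Delta_s(\varepsilon_0)\|_{\lambda,p}^2\le Ca_s^2$ and $\mathbb E\|Q_H(V)\|_\lambda\le C\rho_m^{3/2}$. For the finitely many lags not covered by Lemma A.1, (15) requires only a moment of order $2\lambda+2/p\le q$. Assumption (b) was not used elsewhere. □

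## Appendix B. Martingale auxiliaries

The following inequalities are well known; see [14,15] and [7, Theorem 2.2]. We include the proof for completeness. Here $|\cdot|_p$ denotes the norm of the $L^p$-space in question.

**Lemma B.1.** *Let $2\le p<\infty$.*

(i) *Let $(\mathcal G_i)$ be a filtration, and let $d_1,\dots,d_n$ be random functions on $\mathbb R$. Suppose that $d_i$ is $\mathcal G_i\otimes\mathcal B(\mathbb R)$-measurable, that $\mathbb E[d_i(x)\mid\mathcal G_{i-1}]=0$ for every $x$, and that $\mathbb E|d_i|_p^2<\infty$ for the norm of $L^p(dx)$. Then*

$$\mathbb E\Big|\sum_id_i\Big|_p^2\le(p-1)\sum_i\mathbb E|d_i|_p^2 .$$

(ii) *If $\xi_1,\dots,\xi_n\in L^p(\mathbb P)$ are independent and centered, then $|\sum_i\xi_i|_p^2\le(p-1)\sum_i|\xi_i|_p^2$.*

**Proof.** For any measure $\mu$ and $u,v\in L^p(\mu)$ we claim that

$$|u+v|_p^2\le|u|_p^2+2\int u^*v\,d\mu+(p-1)|v|_p^2, \tag{16}$$

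where $u^*:=|u|_p^{2-p}|u|^{p-2}u$ and $0^*:=0$. This is immediate if $u$ and $v$ are linearly dependent. Otherwise $\Lambda(t):=\int|u+tv|^p\,d\mu$ is positive and twice continuously differentiable. The function $\psi:=\Lambda^{2/p}$ satisfies $\psi'(0)=2\int u^*v\,d\mu$. Since $2/p\le1$, Hölder's inequality gives

$$\psi''\le\tfrac2p\Lambda^{2/p-1}\Lambda''=2(p-1)\Lambda^{2/p-1}\int|u+tv|^{p-2}v^2\,d\mu\le2(p-1)|v|_p^2 .$$

Taylor's formula yields (16).

Now apply (16) successively, with $u$ the sum of the first $i-1$ terms and $v$ the $i$th term. In case (ii) the middle term vanishes by independence. In case (i) its expectation vanishes by the martingale property and Fubini's theorem, which applies because $\int|u^*v|\,dx\le|u|_p|v|_p$. □
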